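# Histogram Regression with Noise-balancing Trees: Rates beyond the Best Fixed Convex Partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast a histogram regression estimate can converge when its cells are convex and may depend on the responses. We assume that the responses are bounded with conditional variance bounded below, that the design density is bounded above and below on $[0,1]^d$, and that the regression function has Hölder smoothness $\beta>1$.

In every sufficiently large fixed dimension, the minimax squared $L_2$ risk among such histograms is
$$n^{-\min\{2\beta/(2\beta+d),\;4/(d+3)\}+o(1)},$$
and it is attained by a single tree with hyperplane splits and ordinary leaf averages. The threshold dimension depends only on the assumed bounds, and we do not compute it.

In every dimension $d\ge2$, a tree attains the unrestricted minimax rate when $\beta$ is close enough to one. When $\beta\ge2$, its worst-case risk is smaller by a power of $n$ than that of fixed convex partitions, even those chosen with knowledge of the distribution. In dimension one, no rule with interval cells improves the exponent $2/3$. Our rule uses a pilot estimate, and we do not claim that it can be computed efficiently.

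*Key words and phrases.* Data-dependent partitions, regression trees, minimax rates, ham-sandwich cuts, chaining.

## 1 Introduction

Consider a sample $T_n=(X_1,Y_1),\dots,(X_n,Y_n)$ of independent copies of a pair $(X,Y)\in[0,1]^d\times[-1,1]$. Write $P$ for the law of $X$ and $r(x)=E(Y\mid X=x)$. A partition $\pi$ of the cube determines a histogram $\hat r_\pi$. On each cell, $\hat r_\pi$ is the average of the responses observed there, or zero if there are none. Its loss is
$$L_n(\pi)=\int(\hat r_\pi-r)^2\,dP .$$
A partitioning rule $\psi_n$ selects $\pi$ from the same sample that supplies the averages.

Nobel (1996) proved consistency for a broad class of such rules, motivated by the expectation that they outperform fixed partitions. Here we ask how large the improvement can be.

For a fixed partition, each occupied cell typically adds about $1/n$ to the variance. A data-dependent rule is usually seen as a means of finding the partition that best trades this cost against bias, and it is judged by how close it comes to that oracle. We show that a rule can do polynomially better than the oracle. When $d\ge2$, a cell can be cut so that both halves inherit almost the same average noise. Such a cut adds almost nothing to the stochastic error. The difficulty is to show that these cuts, whose directions are constrained by the noise, can also remove the bias.

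### 1.1 Discussion of Related Work

Consistency was studied by Stone (1977) for rules that ignore the responses, and by Breiman et al. (1984), Lugosi and Nobel (1996) and Nobel (1996) for general rules. Stone (1985) compared a selected histogram with the one of smallest realized loss. That smallest loss is the quantity we bound.

Cubic histograms have risk $O(n^{-2/(d+2)})$ for Lipschitz functions (Györfi et al. (2002)). Tan, Agarwal and Yu (2022) showed that axis-parallel trees cannot improve this order, even for linear functions, if the partition is independent of the sample being averaged. Xu, Ghosh and Tan (2026) obtained oracle inequalities for least squares axis-parallel trees, and minimax rates for smoothness at most one. Minimax rates for $1<\beta\le2$ have been reached by averaging many random trees (Mourtada, Gaïffas and Scornet (2020), O'Reilly and Tran (2021)).

Oblique cells have less bias. Davydov (2012) showed that piecewise constants on $k$ convex cells approximate twice differentiable functions to order $k^{-2/(d+1)}$, and that this order cannot be improved. See also Davydov, Kozynenko and Skorokhodov (2020). Combined with the usual least squares bounds, this gives risk $O((\log n/n)^{4/(d+5)})$ for empirically optimal trees with hyperplane splits. We know of no faster rate for a single regression histogram with convex cells over a Hölder class. Davydov's partition is the first step of our construction.

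Repeatedly bisecting a convex body while bisecting a signed measure is an idea of Payne and Weinberger (1960), developed by Lovász and Simonovits (1993). It produces needles, whose long direction is uncontrolled. Our main technical result shows that, when the signed measure is noise, any prescribed direction can be made to shrink geometrically.

### 1.2 Statement of Main Results

Fix $\beta>1$ and $\kappa\ge5$. Let $\mathcal D$ contain the distributions of $(X,Y)\in[0,1]^d\times[-1,1]$ that satisfy the following conditions.

- $P$ has a density lying between $1/\kappa$ and $\kappa$ on the cube.
- $\operatorname{Var}(Y\mid X)\ge1/\kappa$ almost surely.
- The partial derivatives of $r$ up to order $\lceil\beta\rceil-1$ are bounded by one. Those of that order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant one.

The benchmark is the following classical result, in its standard form for expected loss.

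**Theorem A (Stone (1982))** *The minimax value of $E\int(\tilde r_n-r)^2dP$ over $\mathcal D$, among all estimates $\tilde r_n$, is of exact order $n^{-2\beta/(2\beta+d)}$.*

The upper bound is attained by truncated polynomial least squares fits on a grid of cubes. The lower bound already holds for responses in $\{-1,1\}$.

Let $\mathcal C$ be the family of finite or countable partitions of the cube into convex Borel sets. Let $\mathcal T_n\subset\mathcal C$ contain the partitions given by binary trees with hyperplane splits and at most $n/\log^2n$ leaves. These families satisfy both combinatorial conditions of Nobel (1996, Theorem 1). For a family $\Pi$, put
$$\mathcal R_n(\Pi)=\inf_{\psi_n}\ \sup_{\mathcal D}\ EL_n(\psi_n(T_n)),$$
where the infimum is over rules with values in $\Pi$. In all asymptotic statements $d$, $\beta$ and $\kappa$ are fixed.

**Theorem 1** *There is a finite $D$, depending only on $\kappa$, with the following property. Let $d\ge2$ and $\beta>1$, and set*
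$$b=\min\{\beta,2\},\qquad \vartheta=\min\Big\{1,\frac{d-1+b}{D}\Big\},\qquad \alpha=\frac{2b}{(3-\vartheta)b+d-1}.$$
*Then*
$$\sup_{\mathcal D}\ E\inf_{\pi\in\mathcal T_n}L_n(\pi)\le n^{-\alpha+o(1)},\tag{1}$$
*and*
$$\mathcal R_n(\mathcal T_n)\le O\big(n^{-2\beta/(2\beta+d)}\big)+n^{-\alpha+o(1)}.\tag{2}$$

**Theorem 2** *Let $d\ge1$ and $\beta>1$. There is a $c>0$ such that the following hold for all large $n$.*

*(a) For some distribution in $\mathcal D$, which depends on $n$, we have $\inf_{\pi\in\mathcal C}L_n(\pi)\ge cn^{-4/(d+3)}$ with probability one.*

*(b) For one fixed distribution in $\mathcal D$, we have $EL_n(\pi)\ge cn^{-4/(d+5)}$ whenever $\pi\in\mathcal C$ is determined by the distribution, by $X_1,\dots,X_n$, and by variables independent of $T_n$.*

*(c) If $d=1$, then for the distribution in (b) every rule with values in $\mathcal C$ has risk at least $n^{-2/3-o(1)}$.*

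**Corollary 1**

*(i) If $d\ge D$ and $\beta>1$, then both $\mathcal R_n(\mathcal T_n)$ and $\mathcal R_n(\mathcal C)$ equal*
$$n^{-\min\{2\beta/(2\beta+d),\;4/(d+3)\}+o(1)}.$$
*If also $\beta<2d/(d-1)$, which includes $\beta=2$, both are of exact order $n^{-2\beta/(2\beta+d)}$.*

*(ii) If $d\ge2$ and $1<\beta\le\min\{2,1+d/D\}$, then $\mathcal R_n(\mathcal T_n)$ is of exact order $n^{-2\beta/(2\beta+d)}$.*

*(iii) If $d\ge2$ and $\beta\ge2$, then $\mathcal R_n(\mathcal T_n)=O(n^{-4/(d+5)-\gamma})$ for some $\gamma>0$.*

*(iv) If $d=1$, then $\mathcal R_n(\mathcal C)=n^{-2/3+o(1)}$ for every $\beta>1$.*

**Proof:** Compare the exponents in Theorems A, 1 and 2. In (i) we have $\vartheta=1$. In (ii) we have $(1-\vartheta)\beta<1$, which is equivalent to $\alpha>2\beta/(2\beta+d)$. In (iii), $\alpha=4/(d+5-2\vartheta)$. Equal intervals give the upper bound in (iv). □

By (iii) and Theorem 2(b), choosing the partition from a separate sample costs a power of $n$ in every dimension $d\ge2$.

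**Remark:** The constant $D$ produced by the proof is very large. For $2\le d<D$, the exact exponent remains open when $\beta$ is large. The rule behind (2) searches for the histogram nearest to a pilot estimate. We make no claim about greedy algorithms or axis-parallel splits.

### 1.3 Outline

Section 2 studies halving lines and counts the trees built from them. Section 3 constructs trees that balance the noise and shrink in a prescribed direction. Section 4 combines these trees to prove Theorem 1, and Section 5 proves Theorem 2.

## 2 Preliminary Results

Put $\ell=\log n$ and $\xi_i=Y_i-r(X_i)$, so that $|\xi_i|\le2$. For a subset $A$ of the cube, let $|A|$ be its volume, let $N(A)$ be the number of $X_i$ in $A$, and let
$$S(A)=\sum_{X_i\in A}\xi_i .$$
In Sections 2 and 3, the positive constants $c,C$ depend at most on $\kappa$, and **not on $d$**. We always take $n$ larger than a threshold, which may depend on $d$, $\beta$ and $\kappa$.

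A *$k$-polytope* is the intersection of the cube with at most $k$ open or closed halfspaces. Let $\Omega_n$ be the event that no hyperplane contains more than $d$ of the $X_i$, and that
$$\frac{n|G|}{2\kappa}-\ell^4\le N(G)\le2\kappa n|G|+\ell^4\tag{3}$$
whenever $G$ is a $2\ell^2$-polytope or a symmetric difference of two of them. The logarithm of the growth function of this class is $O(\ell^3)$. The relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet and Lugosi (2005), Section 5) therefore give $\mathbb P(\Omega_n^c)\le e^{-\ell^4/5}$.

Log-concavity is preserved by linear images and by restriction to convex sets. We use three further standard facts, in which the constants are absolute (Lovász and Vempala (2007), Kim and Samworth (2016)).

- **(L1)** A log-concave density on the line with variance $\sigma^2$ is at most $1/\sigma$.
- **(L2)** A log-concave law on the line that gives mass at least $2/3$ to $[-2,2]$ has eighth moment at most $C$.
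- **(L3)** A log-concave density on the plane with mean zero and identity covariance is at most $Ce^{-c\|z\|}$.

**Definition:** Let $\nu$ be a probability measure on the plane with a log-concave density. For $\theta\in[0,\pi]$, let $H(\theta)$ be the open halfplane of measure $1/2$ with inner normal $u_\theta=(\cos\theta,\sin\theta)$. Its *correlation* $\rho(\theta)$ is the correlation under $\nu$ between the first coordinate $z_1$ and $2I_{H(\theta)}-1$.

The halfplane $H(\theta)$ is unique and depends continuously on $\theta$. Cutting along its boundary multiplies the average conditional variance of $z_1$ by $1-\rho(\theta)^2$.

**Lemma 1** *The function $\rho$ is continuous and strictly decreasing, and $\rho(0)=-\rho(\pi)\ge1/4$. If $|\rho(\theta)|$ and $|\rho(\theta')|$ are at most $1/8$, then*
$$\nu(H(\theta)\triangle H(\theta'))\le C|\rho(\theta)-\rho(\theta')|.$$

**Proof:** Apply an orientation-preserving affine map that changes $z_1$ only by a shift and a positive factor, so that $\nu$ has mean zero and identity covariance. This preserves the family of halfplanes, their order and their correlations.

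By (L1), $\int|u_\theta\cdot z-a|\,d\nu\ge1/4$ for every $a$. Taking $a$ to be the median and using $\|u_\theta-u_0\|\le\theta$, we get $\rho(\theta)\ge1/4-\theta$. Similarly $\rho(\theta)\le-1/4+\pi-\theta$. Hence $|\rho(\theta)|\le1/8$ implies $\theta\in[1/8,\pi-1/8]$.

Suppose that $0<\theta'-\theta<\pi$. Then $W=H(\theta)\triangle H(\theta')$ consists of two opposite wedges of equal mass, with a common apex $p$. We have $z_1\ge p_1$ on $H(\theta)\setminus H(\theta')$, and $z_1\le p_1$ on the other wedge. Therefore
$$\rho(\theta)-\rho(\theta')=2\int_W|z_1-p_1|\,d\nu.\tag{4}$$

We claim that $\nu(W)\ge c(\theta'-\theta)$. By (L3), for a small absolute $c$, the convex set on which the density is at least $c$ has mass at least $3/4$ and bounded diameter. Its part on each side of $\partial H(\theta)$ has area bounded below, and so contains a disc of radius bounded below. By convexity the set contains such a disc $O$ centered on $\partial H(\theta)$.

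Take first moments about the center of $O$ with respect to area. The moment of $O\cap H(\theta)$ is a fixed positive multiple of $u_\theta$, and that of $O\cap H(\theta')$ is a nonnegative multiple of $u_{\theta'}$. They differ by at least $c(\theta'-\theta)$. So $O\cap W$ has area at least $c(\theta'-\theta)$, and the claim follows. With (4), it gives strict monotonicity.

By (L3), the part of $W$ within distance $s$ of $p$ has mass at most $C(\theta'-\theta)s^2$. Thus half the mass of $W$ lies at distance at least $c$ from $p$. If $\theta,\theta'\in[1/8,\pi-1/8]$, then $|z_1-p_1|\ge\|z-p\|\sin(1/8)$ on $W$, and the right side of (4) is at least $c\,\nu(W)$. □

Now let $\mu$ be a finite measure on the plane with a log-concave density. For a convex set $B$ of positive mass and $|\rho|\le1/8$, let $H(B,\rho)$ be the halfplane with correlation $\rho$ for $\mu$ conditioned on $B$. Put
$$g(B,\rho)=I_B\,\big(2I_{H(B,\rho)}-1\big).$$

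**Lemma 2** *There is an absolute constant $C_0\ge2$ with the following property. Let $B,B'$ be convex, with $\mu(B)=\mu(B')>0$ and $\mu(B\triangle B')\le\epsilon\mu(B)$. If $|\rho|,|\rho'|\le1/10$ and $|\rho-\rho'|\le\epsilon$, then*
$$\mu\{g(B,\rho)\ne g(B',\rho')\}\le\tfrac12C_0\,\epsilon^{3/4}\mu(B).$$

**Proof:** We may assume that $\epsilon$ is small. The conditional measures $\nu,\nu'$ satisfy $\int d|\nu-\nu'|\le\epsilon$. Standardize $z_1$ under $\nu$. Both measures give mass at least $2/3$ to $\{|z_1|\le2\}$, so (L2) and Hölder's inequality yield
$$\int(|z_1|+z_1^2)\,d|\nu-\nu'|\le C\epsilon^{3/4}.$$
Translate $H'=H(B',\rho')$ to a halfplane $H''$ that halves $\nu$. Then $\nu(H'\triangle H'')\le\epsilon$. By the last display and Hölder's inequality, the correlation of $H''$ under $\nu$ is within $C\epsilon^{3/4}$ of $\rho'$. Lemma 1 now gives $\nu(H(B,\rho)\triangle H'')\le C\epsilon^{3/4}$, and the result follows. □

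**Definition:** A *halving tree* for $\mu$ assigns a convex set $B_v$ to each node $v$ of the infinite binary tree. The root receives the whole plane. The children of $v$ receive $B_v\cap H_v$ and $B_v\setminus H_v$, where $H_v$ is one of the halfplanes $H(\theta)$ for $\mu$ conditioned on $B_v$.

If $V$ is a set of nodes of depth $i$, let $V_a$ be the set of their ancestors $a$ generations up, with $V_0=V$. Define
$$\|V\|=\sum_{a=0}^i(a+1)\,\#V_a .$$

The next lemma plays the role of Nobel's partitioning number. It is essential that no factor $\log n$ appears.

**Lemma 3** *Let $V$ be a nonempty set of nodes of depth $i$, and let $0<\epsilon<1$. The halving trees can be divided into at most $\exp\{C\|V\|\log(2/\epsilon)\}$ classes, so that any two trees in one class satisfy $\mu(B_v\triangle B_v')\le\epsilon\mu(B_v)$ for all $v\in V$.*

**Proof:** For every probability measure and every $\delta<1$, the halfplanes have an $L_1$ net of radius $\delta$ and size at most $(2/\delta)^C$ (Dudley (1978)). Fix such a net for each measure and radius. Let $\mu_i$ be the common mass of the sets at depth $i$.

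Given a tree, we define approximations $\tilde B_u$ from the root downward. For $u\in V_a$ with $a\ge1$, replace $H_u$ by a nearest member of the net of radius $\epsilon4^{-a-1}$ for $\mu$ conditioned on $\tilde B_u$, and use it to cut $\tilde B_u$. Inductively $0<\mu(\tilde B_u)\le2^{a+1}\mu_i$. So the error of each child exceeds that of its parent by at most $\epsilon2^{-a-1}\mu_i$, and the error at each $v\in V$ is at most $\epsilon\mu_i/2$.

Place two trees in the same class if they lead to the same choices. There are at most $\prod_{a\ge1}(2\cdot4^{a+1}/\epsilon)^{C\,\#V_a}$ classes. □

## 3 Balanced Trees with Shrinking Cells

**Proposition 1** *There is a $c_*\in(0,1/4]$, depending only on $\kappa$, such that for $d\ge2$ the following holds with probability at least $1-n^{-2}$.*

*Let $A$ be any $\ell^2$-polytope, let $e_1,e_2$ be any linearly independent linear functionals, and let $t\ge1$ be any integer with $2^{-t}n|A|\ge\ell^{10}$. Then a tree of depth $t$, whose splits depend only on $(e_1(x),e_2(x))$, divides $A$ into $2^t$ cells $A'$ such that*
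$$\big||A'|-2^{-t}|A|\big|\le n^{-3},\qquad |S(A')-2^{-t}S(A)|\le\ell^5,\tag{5}$$
*and*
$$2^{-t}\sum_{A'}w(A')^2\le\ell^6\,2^{-c_*t}\,w(A)^2.\tag{6}$$
*Here $w(A)$ is the length of the interval $e_1(A)$.*

We first fix $A$, an orthonormal pair $e_1,e_2$, and $t$, assuming only that $2^{-t}n|A|\ge\ell^{10}/2$. Let $\mu$ be the image under $(e_1,e_2)$ of Lebesgue measure on $A$. It has a log-concave density. We identify sets and functions on the plane with their pullbacks to $A$, and write $S(g)=\sum_{X_i\in A}\xi_ig(X_i)$.

For a convex set $B$ of positive mass, put $g_1(B)=g(B,1/20)$ and $g_2(B)=g(B,1/10)$, and define
$$\phi(B)=\max\big\{0,\ \min\{S(g_1(B)),\,-S(g_2(B))\}\big\}.$$
If $\phi(B)>0$, the imbalance of the noise changes sign between two cuts, both of which reduce the variance of $z_1$.

**Definition:** Fix an integer $j\ge1$ and $\eta>0$. A node $v$ of a halving tree is *flat* if the cuts at $v$, and at its descendants in the next $j-1$ generations, all have correlation smaller than $\eta$ in absolute value. It is *stuck* if, in addition, $\phi(B_u)=0$ for all $2^j$ descendants $u$ that lie $j$ generations below $v$.

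The sets below a flat node are nearly determined by the set at that node. They therefore give $2^j$ chances of a sign change, at a much smaller cost in entropy. This is the idea of the next lemma.

**Lemma 4** *For every $M\ge1$ there are $j$ and $\eta\in(0,1/20]$, depending only on $M$ and $\kappa$, such that the following holds on $\Omega_n$ outside an event of probability $e^{-\ell^4}$. In every halving tree, every set $V$ of stuck nodes of a common depth $i\le t-j-1$ satisfies*
$$\#V\le\|V\|/M+\ell^5.$$

**Proof:** Fix a set $V$ of $k\ge\ell^5$ nodes of depth $i\le t-j-1$ with $\|V\|\le Mk$. We bound the probability that all its nodes are stuck in some tree.

Let $U$ be the set of the $K=2^jk$ descendants $j$ generations below $V$. Put $m=2^{-i-j}n|A|\ge\ell^{10}$. For halving trees $\tau,\tau'$ define
$$F(\tau)=\sum_{u\in U}\phi(B_u),\qquad \operatorname{dist}(\tau,\tau')=\max_{u\in U,\ s=1,2}\frac{\mu\{g_s(B_u)\ne g_s(B_u')\}}{\mu(B_u)}.$$

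*Step 1: a single tree.* Fix $\tau$, and condition on design points belonging to $\Omega_n$. The correlations of $g_1(B_u)$ and $g_2(B_u)$ differ by $1/20$. By the Cauchy–Schwarz inequality, the two functions disagree on at least a fraction $1/1600$ of the mass of $B_u$. By (3), this region contains at least $cm$ sample points, while $B_u$ contains at most $Cm$.

Write $S(g_1(B_u))=Z+Z'$ and $S(g_2(B_u))=Z-Z'$, where $Z'$ is the contribution of the region of disagreement. Then $\phi(B_u)=\max\{0,Z'-|Z|\}$. The variables $Z,Z'$ are independent sums of bounded, independent, centered terms, with $\operatorname{Var}Z\le Cm$ and $\operatorname{Var}Z'\ge cm$.

Chebyshev's inequality for $Z$ and the Berry–Esseen theorem for $Z'$ show that $\phi(B_u)\ge\sqrt m$ with probability at least some $p=p(\kappa)>0$. These events are conditionally independent for different $u$. By Chernoff's bound,
$$\mathbb P\big(\Omega_n\cap\{F(\tau)<pK\sqrt m/2\}\big)\le e^{-pK/8}.\tag{7}$$

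*Step 2: nearby trees.* Assume that $2^j\ge(j+2)M$. The set $U^+$ of children of nodes in $U$ then satisfies
$$\|U^+\|\le8K+(j+2)\|V\|\le9K.$$
From any tree we obtain two others by replacing the cuts at $U$ with those of correlation $1/20$ or $1/10$. Apply Lemma 3, with $U^+$, to both. It follows that, for each $l\ge1$, the halving trees have a deterministic net $\mathcal N_l$ of radius $2^{-l}$ with $\log\#\mathcal N_l\le CKl$.

The difference $|F(\tau)-F(\tau')|$ is at most
$$\Gamma(\tau,\tau')=\sum_{u,s}\big|S(g_s(B_u))-S(g_s(B_u'))\big|.$$
Suppose that $\operatorname{dist}(\tau,\tau')\le3\cdot2^{-l}$. Then $\Gamma$ is the maximum of $4^K$ sums $S(G)$, where $|G|\le4$ and $G$ vanishes outside a set of volume $6K2^{-l}m/n$. Apply Bernstein's inequality and a union bound. Outside an event of probability $\sum_{l\ge1}e^{-Kl}\le2e^{-K}$, we obtain
$$\Gamma(\tau,\tau')\le CK\big(\sqrt{ml2^{-l}}+l\big)$$
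for every $l$ and every such pair in $\mathcal N_l\cup\mathcal N_{l+1}$.

On $\Omega_n$, inequality (3) gives $\Gamma(\tau,\tau')\le CK\ell^4$ for any two trees at distance at most $1/n$. Chaining through the nets with $l_0\le l\le\lceil\log_2n\rceil$, we find that
$$\Gamma(\tau,\tau')\le CK\big(\sqrt{ml_02^{-l_0}}+\ell^4\big)\quad\text{whenever}\quad\operatorname{dist}(\tau,\tau')\le2^{-l_0}.$$
Since $\sqrt m\ge\ell^5$, we can fix $l_0$, depending on $\kappa$ but not on $j$, so that
$$|F(\tau)-F(\tau')|<pK\sqrt m/2\quad\text{whenever}\quad\operatorname{dist}(\tau,\tau')\le2^{-l_0}.\tag{8}$$

*Step 3: flat trees are few.* Put
$$\epsilon_0=\big(2^{-l_0}C_0^{-4}\big)^{(4/3)^{j+1}},\qquad\eta=\epsilon_0/2.$$
Consider two trees in which all nodes of $V$ are flat, and whose sets at $V$ agree to relative error $\epsilon_0$. By Lemma 2, a relative error $\epsilon\ge\epsilon_0$ becomes at most $C_0\epsilon^{3/4}$ in the next generation. Apply the lemma $j$ times to reach $U$, and once more to compare the functions $g_s$. The distance between the trees is at most $C_0^4\epsilon_0^{(3/4)^{j+1}}=2^{-l_0}$.

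By Lemma 3, the trees in which all nodes of $V$ are flat therefore have a deterministic net of radius $2^{-l_0}$ and size at most $\exp\{CMk(4/3)^j\}$. If all nodes of $V$ are stuck in $\tau$, then $F(\tau)=0$. By (8), the event in (7) then occurs for some member of this net.

Finally, $V$ and $i$ are determined by the subtree formed by $V$ and its ancestors, which has at most $Mk$ nodes. There are at most $4^{Mk}$ such subtrees. Choose $j$ so large that also
$$CM(4/3)^j+M\log4\le p2^j/16.$$
The total exceptional probability is then at most $\sum_{k\ge\ell^5}3\exp(-p2^jk/16)\le e^{-\ell^4}$. □

**Proof of Proposition 1:** We keep $A,e_1,e_2,t$ fixed until the last step, and work on the event of Lemma 4. The absolute constant $M$ is chosen below.

*Balanced cuts.* For a convex set $B$ and its halving halfplanes, put
$$\Delta(\theta)=S(B\cap H(\theta))-S(B\setminus H(\theta)).$$
Call a cut *balanced* if $|\Delta(\theta)|\le4d$. At most $d$ sample points lie on any cut, so $\Delta$ stays within $4d$ of $\Delta(\theta)$ in a neighborhood of $\theta$. By connectedness, every interval on which $\Delta$ changes sign contains a balanced cut. Since $|\Delta(0)+\Delta(\pi)|\le4d$, a balanced cut always exists. If $\phi(B)>0$, there is one with correlation in $[1/20,1/10]$.

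Grow a halving tree from balanced cuts, choosing one with $|\rho|\ge\eta$ whenever possible. By induction, each node $v$ of depth $i$ satisfies
$$|S(B_v)-2^{-i}S(A)|\le4d.\tag{9}$$

*Decay of the variance.* Let $\sigma_v^2$ be the variance of $z_1$ under $\mu$ conditioned on $B_v$. Let $W_i=2^{-i}\sum_v\sigma_v^2$, the sum being over the nodes of depth $i$, and let $W_i^*$ be the contribution of the stuck nodes. The sequence $W_i$ is nonincreasing.

If $v$ is not stuck, some node $u$ at most $j$ generations below $v$, possibly $v$ itself, is cut with $|\rho|\ge\eta$. By (L1), the conditional density of $z_1$ on $B_u$ is at most $2^j/\sigma_v$, so $\sigma_u^2\ge4^{-j}\sigma_v^2/12$. With $\gamma=\eta^28^{-j}/12$ we get
$$W_{i+j+1}\le(1-\gamma)W_i+\gamma W_i^*.\tag{10}$$

If $u$ is the ancestor $a$ generations above $v$, then (L2) and the Cauchy–Schwarz inequality give $\sigma_v^2\le C_12^{a/2}\sigma_u^2$, with $C_1$ absolute. Apply Lemma 4 to the stuck nodes of depth $i\le t-j-1$ that have $\sigma_v^2>\lambda$, and integrate over $0<\lambda<C_12^{i/2}W_0$. This yields
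$$W_i^*\le\frac{C_1}M\sum_{a=0}^i(a+1)2^{-a/2}W_{i-a}+C_1\ell^52^{-i/2}W_0.\tag{11}$$

Choose $M\ge4C_1\sum_{a\ge0}(a+1)2^{-a/4}$. This fixes $j$, $\eta$ and $\gamma$. Then choose $c_*\in(0,1/4]$ with $2^{-c_*(j+1)}\ge1-\gamma/2$. We claim that
$$W_i\le4C_1\ell^5\,2^{-c_*i}\,W_0\qquad(0\le i\le t).\tag{12}$$
This is clear for $i\le j$. If it holds up to an index $i\le t-j-1$, then (11) bounds $W_i^*$ by half the right side of (12). Inequality (10) then gives (12) at the index $i+j+1$.

*Uniformity.* Orthonormalizing $e_1,e_2$ changes neither the allowed splits nor the ratios $w(A')/w(A)$. Approximate the orthonormal pair, and the unit normals and offsets defining $A$, to accuracy $n^{-20}$ from fixed nets. Together with $t$, there are $\exp\{O(\ell^3)\}$ choices. So (9) and (12) hold for all of them with probability at least $1-n^{-2}$.

Given arbitrary $A,e_1,e_2$, use the planar cuts constructed for their approximations. Corresponding cells differ in volume by at most $n^{-19}$. By (3) their noise sums differ by $O(\ell^4)$, so (9) gives (5).

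The corresponding variances of $z_1$ differ by at most $n^{-17}$. This is negligible, because $w(A)\ge1/n$ and $2^{-c_*t}\ge1/n$. On a convex body, the variance of a linear functional and its squared width agree up to factors depending only on $d$. Hence (12) gives (6). □

## 4 Proof of Theorem 1

From now on, constants may depend on $d$, $\beta$ and $\kappa$. Define
$$D=10/c_*,\qquad\Lambda=\max\{d-1+b,\,D\},\qquad t=\lceil\ell^{1/3}\rceil,\qquad R=2^{t^2/\Lambda}.$$
Thus $\vartheta=(d-1+b)/\Lambda$ and $\Lambda\ge40$. Note that $\ell=2^{o(t)}$, $2^t=R^{o(1)}$ and $R=n^{o(1)}$.

We work on the event of Proposition 1. A *step* applies that proposition, with depth $t$, to every current cell. A *round* consists of $t$ steps, and so divides a cell into $R^\Lambda$ cells. In the next two lemmas we assume that the cells involved meet the proposition's conditions on volume and number of halfspaces. We verify this when the lemmas are used.

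Proposition 1 may need many cuts to shorten one direction. The next lemma puts those cuts to use in the other directions. When $\Lambda=d-1+b$, its number of cells is essentially the smallest allowed by volume.

**Lemma 5** *Suppose that an invertible affine map $\Phi$ takes the cell $A$ into a rectangular box with sides $R^b,R,\dots,R$. Then a round can be performed on $A$ so that the average of $\operatorname{diam}(\Phi A')^4$ over the resulting cells is at most $R^{o(1)}$, uniformly in $A$ and $\Phi$.*

**Proof:** Work in the coordinates given by $\Phi$. With each cell we keep an enclosing rectangular box with sides $a_1\ge\dots\ge a_d$, such that
$$a_2\le R,\qquad a_d\ge2^{-t}a_2.\tag{13}$$
These inequalities hold initially. At each step, take $e_1,e_2$ to be the coordinates along the sides $a_1,a_2$.

The new cells project to disjoint convex subsets of an $a_1\times a_2$ rectangle. Consider one such projection, with diameter $\lambda$ and least width $\lambda'$. Let $\omega\le1$ be the ratio of the $e_1$-widths of the new cell and its parent. Then $\lambda\le\omega a_1+a_2$ and $\lambda'\le a_2$. Also $\lambda\lambda'$ is at most twice the area of the projection, as one sees from the triangles erected on a diameter.

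Enclose the projection in a $\lambda\times\lambda'$ rectangle, and increase each side to $2^{-t}a_2$ if it is smaller. Keep the other $d-2$ sides. This preserves (13), and the new longest side is at most $\omega a_1+a_2$. The enlargement adds at most $2^{1-t}a_1a_2$ to the area of each rectangle. So the new boxes have total volume at most four times that of the old box.

Let $\|\cdot\|_{q,i}$ be the $L_q$ norm for the uniform distribution on the cells present after $i$ steps, and put $x=i/t$. The average volume of a box is then at most $4^tR^{d-1+b-\Lambda x}$. By (13), $a_2^d$ is at most $2^{td}$ times the volume of the box. Take $q=\max\{d,4\}$. Since $a_2\le R$ and $\Lambda\ge q-1+b$,
$$\|a_2\|_{q,i}^q\le R^{\,q-1+b-\Lambda x+o(1)}\le R^{(q-1+b)(1-x)+o(1)}.$$
In particular $\|a_2\|_{4,i}\le R^{2(1-x)+o(1)}$.

By (6), the average of $\omega^4$ over the children of any cell is at most $\ell^62^{-c_*t}$. The fourth root of this bound is at most $2^{-c_*t/5}$, which is at most $R^{-2/t}$ by the choice of $D$. Minkowski's inequality gives
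$$\|a_1\|_{4,i+1}\le R^{-2/t}\|a_1\|_{4,i}+R^{2(1-x)+o(1)}.$$
So $R^{-2(1-x)}\|a_1\|_{4,i}$, which is at most one initially, grows by at most $R^{o(1)}$ at each step. After $t$ steps, $\|a_1\|_{4,t}\le R^{o(1)}$. □

**Definition:** Let $\operatorname{osc}(A)$ be the oscillation of $r$ on $A$. The *scale* of $A$ is
$$s(A)=\max\{R\operatorname{diam}(A),\ \operatorname{osc}(A)^{1/b}\}.$$

**Lemma 6** *A round can be performed on $A$ so that the average of $s(A')^{2b}$ over the resulting cells is at most $R^{-2b+o(1)}s(A)^{2b}$, uniformly in $A$.*

**Proof:** Put $s=s(A)$, and let $v$ be the gradient of $r$ at some point of $A$. For $x,y\in A$,
$$|r(x)-r(y)-v\cdot(x-y)|\le C(s/R)^b.$$
Let $a$ be the width of $A$ in the direction of $v$, or in any direction if $v=0$. Then $a\le s/R$ and $\|v\|a\le Cs^b$.

Enclose $A$ in a box with side $a$ in this direction and all other sides equal to $s/R$. Let $\Phi$ rescale these sides to $R^b,R,\dots,R$. If $A'\subset A$ and $\operatorname{diam}(\Phi A')=\lambda$, then
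$$\operatorname{diam}(A')\le\lambda s/R^2,\qquad\operatorname{osc}(A')\le C(1+\lambda)(s/R)^b.$$
Hence $s(A')^{2b}\le C(1+\lambda^4)(s/R)^{2b}$, and Lemma 5 completes the proof. □

**Proof of Theorem 1:** Put $\varepsilon=n^{-\alpha/2}$ and $h=\varepsilon^{1/b-1/\Lambda}$. The definition of $\alpha$ gives
$$h^{-(d-1+b)}=n\varepsilon^2.$$

*The partition.* As in Davydov's construction, divide the cube into cubes of side $1/\lceil1/h\rceil$. Slice each of them by hyperplanes spaced $h^b$ apart and perpendicular to the gradient at its center, using any direction if that gradient vanishes. This gives a deterministic tree partition $\pi_0$ with at most $Cn\varepsilon^2$ cells. Each cell $A$ satisfies
$$|A|\le C/(n\varepsilon^2),\qquad s(A)\le CRh.$$

For $A\in\pi_0$ of positive volume, put $y=n\varepsilon|A|\le C/\varepsilon$. Let $k$ be the largest nonnegative integer with $R^{\Lambda k}\le y$, and let $k=0$ if $y<1$. Perform $k$ successive rounds on $A$, as in Lemma 6.

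The errors in (5) accumulate geometrically. So if $k\ge1$, the final cells $A'\subset A$ satisfy
$$\tfrac12\le\frac{|A'|}{R^{-\Lambda k}|A|}\le2,\qquad n|A'|\ge\frac1{2\varepsilon},\qquad|S(A')-R^{-\Lambda k}S(A)|\le2\ell^5.\tag{14}$$
The analogous bounds hold at each intermediate step. All cells are $O(\ell)$-polytopes, and $1/\varepsilon$ is a positive power of $n$, so every use of Proposition 1 is justified. The final partition $\pi$ has at most $Cn\varepsilon$ cells and therefore belongs to $\mathcal T_n$.

On a cell $A'$ that contains sample points,
$$|\hat r_\pi-r|\le\operatorname{osc}(A')+|S(A')|/N(A').$$
We bound the two terms in turn.

*Bias.* We have $R^{-k}\le Ry^{-1/\Lambda}$ and $R^k\le n$. Lemma 6 therefore gives, for each $A\in\pi_0$,
$$\sum_{A'\subset A}|A'|\operatorname{osc}(A')^2\le n^{o(1)}h^{2b}\,\frac{y^{1-2b/\Lambda}}{n\varepsilon}\le n^{-1+o(1)}.$$
The last inequality uses $y\le C/\varepsilon$ and $h^{2b}=\varepsilon^{2-2b/\Lambda}$. The sum over $A\in\pi_0$ is at most $n^{o(1)}\varepsilon^2$.

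*Noise.* If $k\ge1$, then (3) and (14) give $N(A')\ge cn|A'|$, and
$$\sum_{A'\subset A}|A'|\,\frac{S(A')^2}{N(A')^2}\le C\,\frac{S(A)^2}{n^2|A|}+C\ell^{10}\varepsilon^2|A|.$$
Since $A$ is deterministic, the first term on the right has expectation at most $C/n$.

If $k=0$, we use
$$E\,\frac{I\{N(A)>0\}}{N(A)}\le\frac2{nP(A)},\qquad\mathbb P\{N(A)=0\}\le\frac1{nP(A)}.$$
These show that the noise and the possibility of an empty cell together contribute at most $C/n$ in expectation.

Summing over $\pi_0$, the expected contribution of the noise is at most $C\ell^{10}\varepsilon^2$. Outside the event of Proposition 1, every partition has loss at most $4$. This proves (1).

*The rule.* The partition just constructed depends on $r$, but only its existence is needed. The infimum in (1) is unchanged if we allow only hyperplanes with rational coefficients. Indeed, each split can be approximated by rational splits that keep every sample point on the same side.

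Let $\tilde r_n$ attain the rate in Theorem A, and let $\|\cdot\|_2$ be the $L_2$ norm for Lebesgue measure on the cube. Enumerate the rational trees in $\mathcal T_n$. Let $\psi_n(T_n)$ be the first one for which $\|\hat r_\pi-\tilde r_n\|_2$ is within $1/n$ of its infimum. This rule is measurable and uses only the data. By the triangle inequality,
$$\|\hat r_{\psi_n}-r\|_2\le2\|\tilde r_n-r\|_2+\inf_{\pi\in\mathcal T_n}\|\hat r_\pi-r\|_2+1/n.$$
The density of $P$ lies between $1/\kappa$ and $\kappa$, so (2) follows from (1) and Theorem A. □

## 5 Proof of Theorem 2

Let $X$ be uniform on the cube, and put
$$r(x)=\frac1{16d}\sum_{j=1}^d(1+x_j)^2,\qquad Y=r(X)+\frac{Z+\delta}2 .$$
Here $0\le\delta\le1/4$, and $Z\in\{-1,1\}$ is independent of $X$ with mean $-\delta$. This distribution belongs to $\mathcal D$, and $r\ge1/16$.

The next lemma is a form of Davydov's saturation bound.

**Lemma 7** *For every convex subset $A$ of the cube and every real $a$,*
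$$\int_A(r-a)^2\,dx\ \ge\ c|A|\sup_A|r-a|^2\ \ge\ c'|A|^{1+4/(d+1)}.$$

**Proof:** The first inequality follows from John's theorem and the equivalence of norms on the space of quadratic polynomials.

For the second, let $\omega=\operatorname{osc}(A)$. Comparing $r$ at two points of $A$ with its value at their midpoint shows that $\operatorname{diam}(A)\le C\sqrt\omega$. Since $\partial r/\partial x_d\ge1/(8d)$, every chord of $A$ parallel to the last axis has length at most $C\omega$. Thus $|A|\le C\omega^{(d+1)/2}$. □

**Proof of (a) and (b):** Given $M\ge1$, call a cell *light* if it contains at most $M$ sample points. At most $n/M$ cells are not light. If these cover half the cube, Lemma 7 and Jensen's inequality give
$$L_n(\pi)\ge c(M/n)^{4/(d+1)}.\tag{15}$$
Otherwise the light cells cover half the cube. An empty cell $A$ always contributes at least $|A|/256$ to the loss.

For (a), take $\delta=n^{-2/(d+3)}/4$ and $M=1/(2\delta)$. In a light cell with $N\ge1$ points, the average noise is $(\delta+k/N)/2$ for some integer $k$. Its absolute value is at least $\delta/2$, whichever points the cell contains. Therefore $|\hat r_\pi-r|\ge\delta/2$ at one of those points, and by Lemma 7 the cell contributes at least $c|A|\delta^2$. Together with (15), this gives, for every convex partition,
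$$L_n(\pi)\ge c\min\{\delta^2,(n\delta)^{-4/(d+1)}\}\ge c'n^{-4/(d+3)}.$$

For (b), take $\delta=0$ and $M=n^{4/(d+5)}$. Condition on the design points and the partition. The value of the histogram on a nonempty light cell has variance at least $1/(4M)$. Hence the conditional expected loss is at least
$$c\min\{1/M,(M/n)^{4/(d+1)}\}=cn^{-4/(d+5)}.\qquad\square$$

Part (c) rests on points of increase of a random walk; compare Peres (1996). We use the following result of Pemantle and Peres (1995). If $S_a$ is a simple random walk, and $f$ is positive and increasing with $\sum_aa^{-3/2}f(a)<\infty$, then there are $a_0$ and $c>0$ such that
$$\mathbb P\{S_a\ge f(a)\text{ for all }a_0\le a\le M\}\ge cM^{-1/2}\qquad(M\ge a_0).$$
Fix $\zeta\in(0,1/2)$ and take $f(a)=a^{1/2-\zeta}$. By requiring the first $a_0$ steps to be positive, and decreasing $c$, we may assume that $a_0=1$.

**Proof of (c):** Let $d=1$, $\delta=0$ and $M=\lceil n^{2/3}\rceil$. Index the sample in increasing order of $X$. The signs $Z_i$ are then independent, and independent of the positions. Call an index $k$ *steep* if, for all $1\le a\le M$,
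$$Z_{k+1}+\dots+Z_{k+a}\ge f(a),\qquad Z_{k-a+1}+\dots+Z_k\ge f(a).$$

Form $\lfloor n/(3M)\rfloor$ disjoint blocks of $3M$ consecutive indices. Each index in the middle third of a block is steep with probability at least $c/M$.

If two such indices $k<k'$ are both steep, then four independent walks stay positive. Two have length $M$, and two have length $\lfloor(k'-k)/2\rfloor$. This has probability at most $C/(M(k'-k))$. By the second moment method, the middle third contains a steep index with probability at least $c/\ell$. For the first such index $k$, the gap $X_{k+1}-X_k$ is at least $1/n$ with conditional probability at least $1/4$.

Suppose that these events and $\Omega_n$ occur, and let $J$ be the interval spanned by the block. We claim that every interval partition has loss at least $cn^{-1-2\zeta}\ell^{-4}$ on $J$. If empty cells cover a third of the gap, this is immediate. Otherwise some cell $A$ containing $X_k$ or $X_{k+1}$ satisfies $|A\cap J|\ge1/(3n)$. There are two cases.

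If $N(A)>M$, then $A\cap J$ contains at least $M$ sample points, so $|A\cap J|\ge cM/n$ by (3). Lemma 7 gives a loss of at least $c(M/n)^3\ge c/n$.

If $N=N(A)\le M$, all sample points of $A$ lie in $J$. Steepness and the subadditivity of $f$ give $S(A)\ge f(N)/2$. Hence
$$\sup_{A\cap J}|\hat r_\pi-r|\ge N^{-1/2-\zeta}/2.$$
Inequality (3) and the bound $|A\cap J|\ge1/(3n)$ imply that $|A\cap J|\ge cN/(n\ell^4)$. Lemma 7 now gives a loss of at least $cN^{-2\zeta}/(n\ell^4)$, which proves the claim.

Summing over the blocks, every rule has risk at least $cn^{-2/3-2\zeta}\ell^{-5}$. Since $\zeta$ can be taken arbitrarily small, the proof is complete. □
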